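# Testing the degree of the hidden network under the heterogeneous additive treatment effect model

Claude

*Autonomous unpublished manuscript*

## Abstract

Network experiments are often analyzed under the heterogeneous additive treatment effect model, in which spillovers travel along a hidden subnetwork of the observed network. Average effects can be estimated without knowing this subnetwork. We ask whether the experiment also reveals how many of a unit's observed neighbors affect it. With $N$ units and observed degrees of order $d$, we test the hypothesis that every unit has at most $s$ hidden neighbors. Against nonnegative spillovers, a single Bernoulli trial admits a consistent test if and only if $d=o(N^{1/(s+1)})$ on graphon networks, and if and only if $d=o(N^{1/(s+2)})$ under partial interference. When the sign of the spillovers may vary between units, the thresholds for even $s$ fall to those for $s+1$. In particular, if $d\gg N^{1/2}$, no test distinguishes linear-in-means interference from interference in which each unit responds to at most one neighbor. This barrier is due to the design. An ego-cluster design gives a consistent test for every $s$ whenever $d=o(N)$. Against nonnegative spillovers, its separation rate $(d/N)^{1/(2s+2)}$ is minimax over all designs on every network with comparable degrees, up to a constant if $d=O(N^{1/2})$ and a logarithmic factor otherwise.

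## 1 Introduction

Interference between connected units is now a routine concern in randomized experiments. The network available to the analyst is often larger than the one along which effects travel. In the voter mobilization experiment of Bond et al. (2012), for instance, transmission was concentrated among close friends, a small share of all recorded friendships. Lu, Li and Liu (2024) accommodate this situation by placing a hidden network inside the observed one in the heterogeneous additive treatment effect (HATE) model of Sussman and Airoldi (2017). Building on Hu et al. (2022) and Li and Wager (2022), they obtain inference for direct, indirect and global average effects from a Bernoulli trial. With an eigenvector adjustment, their theory reaches networks whose degree far exceeds $N^{1/2}$.

Average effects, however, say nothing about the hidden network itself. The same indirect effect arises when every unit responds weakly to all its neighbors and when every unit responds strongly to one. These mechanisms have different scientific meanings. The difference also matters for inference: Remark 4 of Lu et al. (2024) justifies their recommended variance estimator for the direct effect by assuming that the hidden degrees diverge. One outcome per unit cannot recover the hidden edges, but it might reveal how many there are per unit.

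We study this question by testing whether all hidden degrees are at most $s$. The paper makes four contributions.

Firstly, we introduce a sequence of spillover moments, the first of which is the indirect average treatment effect (IATE). All moments of order above the hidden degree vanish. Their Horvitz–Thompson estimators yield a test that needs no candidate for the hidden network.

Secondly, we prove a lower bound for all tests in a Bernoulli trial. We construct a mixture of models with at most $s$ hidden neighbors per unit that reproduces the outcome distributions of a linear-in-means model through order $s$ in the treatments. Correlated baseline outcomes then conceal the leading remaining term.

Thirdly, we give a design under which any fixed hidden degree can be tested as soon as the network density vanishes. For nonnegative spillovers, we show that no design improves on its rate by more than a constant, or by more than a logarithmic factor in dense networks.

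Finally, we show that the two Bernoulli bounds match for the three network structures of Lu et al. (2024): partial interference, two-sided marketplaces, and graphon networks.

Several papers test the structure of interference. Athey et al. (2018) test whether a specified sparser network carries all spillovers. Hoshino and Yanagi (2023) and Tiwari and Basu (2026) test specified interference models. Choi (2023) bounds the number of units affected by others, whereas we count the sources of each unit's spillover. Kandiros et al. (2026) develop minimax theory for estimating effects on a known network. The closest work is Gao et al. (2026). They prove that exposure mappings cannot be tested against unrestricted larger exposure models, and they test no interference against linear-in-means interference when the maximum degree is $o(N^{1/5})$. We adopt their testing criterion. Our null hypothesis allows interference along an arbitrary unknown sparse network, and we know of no earlier test or lower bound for it.

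Section 2 sets up the problem, and Section 3 estimates the spillover moments. Section 4 treats Bernoulli trials and Section 5 general designs. Section 6 gives the examples, and Section 7 concludes. The Supplementary Material contains the proofs.

## 2 Framework and notation

Units $i=1,\ldots,N$ receive treatments $Z_i\in\{0,1\}$. In a Bernoulli trial these are independent with mean $r_1\in(0,1)$. Put $r_0=1-r_1$, $v=r_1r_0$ and $\tilde Z_i=Z_i-r_1$.

The observed network has an adjacency matrix $\boldsymbol E$ with zero diagonal, neighborhoods $\mathcal N_i=\{j:E_{ij}=1\}$ and degrees $N_i=|\mathcal N_i|$. The hidden network satisfies $\tilde E_{ij}\le E_{ij}$ and has degrees $\tilde N_i=\sum_j\tilde E_{ij}$. The HATE model is
$$
Y_i=\alpha_i+\theta_iZ_i+\sum_j\gamma_{ij}Z_j,\qquad \gamma_{ij}=0\ \text{ unless }\tilde E_{ij}=1 .
$$
All parameters are fixed, and the IATE is $N^{-1}\sum_{i,j}\gamma_{ij}$. We call the model *linear-in-means* if $\tilde{\boldsymbol E}=\boldsymbol E$ and $\gamma_{ij}=h_iE_{ij}/N_i$, where the slopes $h_i$ may differ and some may be zero.

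All models below satisfy Assumption 1 of Lu et al. (2024), with its constant scaled to one.

**Assumption 1.** For all $i$ and $j$, $\max\{|\alpha_i|,|\theta_i|,\tilde N_i|\gamma_{ij}|\}\le1$.

Fix an integer $s\ge1$. The null hypothesis is
$$
\mathcal H_0:\quad \tilde N_i\le s\ \text{ for every } i .
$$
We consider two kinds of alternative, each with an associated order $k$.

- **One-sided problem.** All $\gamma_{ij}$ are nonnegative, and $k=s+1$.
- **Two-sided problem.** The spillovers received by each unit share a sign, which may vary between units, and $k$ is the smallest even integer above $s$.

Let $t_i$ be the sum of the $|\gamma_{ij}|$ over $j$ after the $k-1$ largest are deleted. The alternative $\mathcal H_1(\tau)$ consists of the models that obey the sign restriction and have $N^{-1}\sum_it_i\ge\tau$, where $0<\tau\le 1$. In the one-sided problem, this says that at least $\tau$ of the IATE comes from beyond each unit's $s$ most influential neighbors.

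For a given design, the minimax testing error is
$$
R(\tau)=\inf_{\text{tests}}\Big\{\sup_{\mathcal H_0}\mathbb P(\text{reject})+\sup_{\mathcal H_1(\tau)}\mathbb P(\text{accept})\Big\}.
$$
We say that consistent testing is possible if $R(\tau)\to0$ for every fixed $\tau$. The *separation rate* is $\inf\{\tau:R(\tau)\le1/4\}$, or $1$ if this set is empty. We write $\tau^*$ for its value in a Bernoulli trial and $\tau^{**}$ for its infimum over all designs.

**Remark 1.** Some sign restriction is necessary, by the argument of Gao et al. (2026). Let $Y_i=N_i^{-1}\sum_{j\in\mathcal N_i}\epsilon_{ij}(Z_j-1/2)$ with independent fair signs $\epsilon_{ij}$. Every neighbor matters, yet the law of the outcome vector does not depend on the assignment. The data are then distributed as under a mixture of models with no interference.

**Assumption 2.** There are $d\ge1$ and a constant $L\ge1$ such that $\max(k,d/L)\le N_i\le Ld$ and $\sum_jE_{ji}\le Ld$ for every $i$.

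Assumption 2 requires comparable degrees, and $d$ may grow with $N$. It concerns only the observed network.

**Notation.** Positive constants $c$ and $C$ depend only on $(s,L,r_1)$ and may change between lines. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. For a set $S$ of units, $\tilde Z_S=\prod_{j\in S}\tilde Z_j$.

## 3 Estimating the spillover moments

For $l\ge1$, define the $l$th spillover moment and its estimator by
$$
m_l=\frac1N\sum_i\sum_{j_1,\ldots,j_l\text{ distinct}}\gamma_{ij_1}\cdots\gamma_{ij_l},\qquad
\hat m_l=\frac1{Nv^l}\sum_iY_i^l\,e_{il},\qquad
e_{il}=\sum_{S\subseteq\mathcal N_i,\,|S|=l}\tilde Z_S .
$$
Then $m_1$ is the IATE and $\hat m_1$ is the estimator of Hu et al. (2022). If unit $i$ has $K_i$ treated neighbors, $e_{il}$ is the coefficient of $x^l$ in $(1+r_0x)^{K_i}(1-r_1x)^{N_i-K_i}$, so no subsets need to be enumerated. Products of centered treatments are also the weights of Cortez-Rodriguez et al. (2023). Quadratic functionals of the effects are estimated by Harshaw et al. (2023) and Gao et al. (2026).

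**Proposition 1.** In a Bernoulli trial, $\mathbb E\hat m_l=m_l$. Moreover, $m_k=0$ under $\mathcal H_0$ and $m_k\ge\tau^k$ under $\mathcal H_1(\tau)$.

The precision of $\hat m_k$ depends on how much the neighborhoods overlap. Define the overlap matrix $\boldsymbol G$ and two effective sample sizes by
$$
G_{ij}=d^{-k}\binom{|\mathcal N_i\cap\mathcal N_j|}{k},\qquad
n_-=\frac{N^2}{\sum_{i,j}G_{ij}},\qquad
n_+=\frac{(\operatorname{tr}\boldsymbol G^{1/2})^2}{N}.
$$
The matrix $\boldsymbol G$ is positive semidefinite, because $(vd)^k\boldsymbol G$ is the covariance matrix of $(e_{1k},\ldots,e_{Nk})$.

**Proposition 2.** Under Assumptions 1 and 2, both $n_-$ and $n_+$ lie between $cN/d$ and $CN$. In a Bernoulli trial, $\operatorname{Var}(\hat m_l)\le Cd^k/n_-$ for $1\le l\le k$.

**Remark 2.** If every unit has $\tilde N$ hidden neighbors, each with effect $h/\tilde N\neq0$, then $m_2/m_1^2=1-1/\tilde N$. Two moments then determine the hidden degree. The same ratio is used to count light emitters through photon antibunching, the phenomenon observed by Kimble et al. (1977). Theorem 2 shows that this shortcut is unavailable when effects are heterogeneous.

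## 4 Testing the hidden degree in a Bernoulli trial

### 4.1 Upper bound

**Theorem 1.** Under Assumptions 1 and 2, the test that rejects when $\hat m_k>\tau^k/2$ shows that, in both problems,
$$
R(\tau)\le \frac{Cd^k}{n_-\tau^{2k}}.
$$

Rejecting instead when $\hat m_k>\{Cd^k/(\alpha n_-)\}^{1/2}$ gives a test of finite-sample level $\alpha$ that does not involve $\tau$.

The moments also estimate the largest hidden degree $s_0=\max_i\tilde N_i$. Suppose that the spillovers are nonnegative, that $1\le s_0\le s$, and that at least $\tau$ of the IATE comes from beyond each unit's $s_0-1$ strongest neighbors. Then $m_{s_0}\ge\tau^{s_0}$ and all higher moments vanish. By Proposition 2, the largest $l\le k$ with $\hat m_l>\tau^l/2$ equals $s_0$, except with probability at most $Cd^k/(n_-\tau^{2k})$.

### 4.2 Lower bound

The next result applies to every test, including those that use the joint distribution of the outcomes of many units.

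**Theorem 2.** Under Assumptions 1 and 2, in both problems and for all $\tau\le c$, a Bernoulli trial has
$$
R(\tau)\ge1-C\Big(\frac{n_+\tau^{2k}}{d^k}\Big)^{1/3}-\frac CN .
$$
The bound remains true under either one of the following restrictions:

(i) the alternative contains only linear-in-means models without direct effects;

(ii) in the one-sided problem, the null also has only nonnegative spillovers.

To see where the exponent comes from, let a unit choose $s$ hidden neighbors at random. Its outcome density is then a polynomial of degree $s$ in the treated fraction of its observed neighbors. A Bernoulli trial moves this fraction by only about $d^{-1/2}$. Over so short a range, a polynomial of degree $s$ approximates the density under a linear-in-means slope $\tau$ with error $(\tau d^{-1/2})^{s+1}$. Slopes of both signs cancel the odd-order terms, which explains the role of parity. The proof realizes the approximating polynomial by bounded HATE models.

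**Corollary 1.** Under Assumptions 1 and 2, for $N\ge C$,
$$
\min\{1,\ d^{1/2}n_+^{-1/(2k)}\}\ \lesssim\ \tau^*\ \lesssim\ \min\{1,\ d^{1/2}n_-^{-1/(2k)}\}.
$$
For fixed $\tau\le c$, we have $R(\tau)\to0$ if $d^{k+1}=o(N)$, and $R(\tau)\to1$ if $N=o(d^k)$.

**Remark 3.** If $d\ge N^\beta$ for some $\beta\in(0,1]$, linear-in-means interference cannot be distinguished from a hidden network of degree at most $\lfloor1/\beta\rfloor$. On such networks, the trial therefore cannot verify the condition $\min_i\tilde N_i\to\infty$ in Remark 4 of Lu et al. (2024). When $d\gg N^{1/2}$, the regime that motivates eigenvector adjustment, one hidden neighbor per unit already suffices for the imitation.

## 5 An ego-cluster design and its optimality

The treated fractions vary too little in a Bernoulli trial. We make them vary more around a few selected units, following the idea of ego-cluster designs (Saint-Jacques et al., 2019; Liu et al., 2026). Our version splits each selected neighborhood into $k$ separately randomized parts.

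1. Each unit becomes an *ego* independently with probability $\pi$.
2. Each ego colors its observed neighbors independently and uniformly with $k$ colors. Unit $j$ is *attached* to ego $i$ if $j$ is not an ego and $i$ is the only ego with $j\in\mathcal N_i$.
3. For each ego $i$ and color $l$, one Bernoulli$(r_1)$ coin $B_{il}$ sets the treatment of all units of color $l$ attached to $i$. Every other unit receives its own Bernoulli$(r_1)$ coin. All coins are independent.

Each unit is still treated with probability $r_1$. We reject $\mathcal H_0$ when
$$
\hat m^{\rm ego}=\frac1{N\pi v^k}\sum_{i\text{ ego}}Y_i^k\prod_{l=1}^k(B_{il}-r_1)
$$
exceeds $k!\,k^{-k}\tau^k/4$.

**Theorem 3.** Under Assumptions 1 and 2, in both problems, this design and test give
$$
R(\tau)\le C\Big(\pi d+\frac1{N\pi\tau^{2k}}\Big).
$$
Consequently $\tau^{**}\lesssim(d/N)^{1/(2k)}$, and consistent testing is possible whenever $d=o(N)$.

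**Theorem 4.** Under Assumptions 1 and 2, in the one-sided problem and for $N\ge C$,
$$
\tau^{**}\gtrsim\Big\{\frac{d}{N\log(e+d^2/N)}\Big\}^{1/(2k)} .
$$
This holds even if the null is restricted to nonnegative spillovers.

Thus, in the one-sided problem with $d=O(N^{1/2})$, we have $\tau^{**}\asymp(d/N)^{1/(2s+2)}$ regardless of the overlap pattern. By Corollary 1, when $d^k\le N$, the Bernoulli rate is worse by a factor of order at least $d^{s/(2s+2)}$.

## 6 Application examples

### 6.1 Partial interference

Let $\boldsymbol E$ consist of $M$ disjoint complete groups of size $N_M>k$, so that $d=N_M-1$.

**Corollary 2.** For $N\ge C$, $\tau^*\asymp\min\{1,N_M^{1/2}M^{-1/(2k)}\}$. Consistent testing in a Bernoulli trial is possible if and only if $N_M^k=o(M)$.

The ego-cluster design needs only $M\to\infty$.

### 6.2 Local interference in a two-sided marketplace

Let the units be the $N=N_RN_C$ buyer–seller pairs, with two pairs adjacent when they share a buyer or a seller. Here $d=N_R+N_C-2$.

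**Corollary 3.** For every $s\ge1$ and $\tau\le c$, a Bernoulli trial has $R(\tau)\ge1-CN^{-1/6}$.

No shape of the marketplace permits consistent testing in a Bernoulli trial. The ego-cluster design succeeds whenever $N_R,N_C\to\infty$.

### 6.3 Graphon networks

Let $U_i$ be independent uniform variables on $[0,1]$, and join $i$ and $j$ independently with probability $(d/N)W(U_i,U_j)$. Assume that $W$ is symmetric and bounded, that $\inf_u\int_0^1W(u,x)\,dx>0$, and that $\log N\ll d\ll N$. The testing error is computed conditionally on the network.

**Corollary 4.** The ratio of $\tau^*$ to $\min\{1,d^{1/2}N^{-1/(2k)}\}$ and its reciprocal are bounded in probability. In a Bernoulli trial, $R(\tau)\to0$ in probability for every fixed $\tau$ if and only if $d^k=o(N)$.

For a low-rank graphon, eigenvector adjustment estimates the IATE consistently at degrees such as $d=N^{0.9}$ (Li and Wager, 2022; Lu et al., 2024). The same data cannot tell whether units respond to one neighbor or to all of them. Table 1 collects the thresholds.

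**Table 1.** Consistent testing in a Bernoulli trial is possible exactly when $d$ is of smaller order than the entry.

| Network and alternative | $s=1$ | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|---|
| Graphon, one-sided | $N^{1/2}$ | $N^{1/3}$ | $N^{1/4}$ | $N^{1/5}$ |
| Graphon, two-sided | $N^{1/2}$ | $N^{1/4}$ | $N^{1/4}$ | $N^{1/6}$ |
| Partial interference, one-sided | $N^{1/3}$ | $N^{1/4}$ | $N^{1/5}$ | $N^{1/6}$ |
| Partial interference, two-sided | $N^{1/3}$ | $N^{1/5}$ | $N^{1/5}$ | $N^{1/7}$ |

## 7 Conclusion

A single Bernoulli trial can count hidden neighbors without locating them, but only up to about $\log N/\log d$. A design that varies the treated fractions around selected units removes this limit.

Several questions remain. The Bernoulli bounds match in our examples, but we have not shown that they match on every network. Theorem 4 covers the one-sided problem and leaves a logarithmic gap when $d\gg N^{1/2}$. We keep $s$ fixed throughout. Finally, our critical values come from Chebyshev's inequality and are conservative, so a studentized test would be useful in practice.

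---

# SUPPLEMENTARY MATERIAL

Section A gives notation and two lemmas. Section B proves Propositions 1 and 2 and Theorem 1. Section C proves Theorem 2, Section D proves Theorems 3 and 4, and Section E proves the corollaries.

## A Notation and preliminary results

For a function $f$ of independent Bernoulli$(r_1)$ variables, let $\partial_jf=f|_{Z_j=1}-f|_{Z_j=0}$ and $\partial_S=\prod_{j\in S}\partial_j$. The products $\tilde Z_S$ are orthogonal with $\mathbb E\tilde Z_S^2=v^{|S|}$, and
$$
f=\sum_S(\mathbb E\,\partial_Sf)\,\tilde Z_S. \tag{1}
$$

**Lemma 1.** Let each $Y_i$ be an affine function of independent Bernoulli$(r_1)$ variables whose coefficients, including the intercept, have absolute sum at most $3$. Let the $\mathcal N_i$ be arbitrary sets of coordinates, and put $D(U)=\#\{i:U\subseteq\mathcal N_i\}$. Then, for $l\ge1$,
$$
\operatorname{Var}\Big(\sum_iY_i^le_{il}\Big)\le 24^{2l}\sum_{1\le|U|\le l}D(U)^2 .
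$$

*Proof.* Expanding first in monomials of $\boldsymbol Z$ and then centering gives $Y_i^l=\sum_{|T|\le l}y_{iT}\tilde Z_T$ with $\sum_T|y_{iT}|\le6^l$. Since $\tilde Z_j^2=v+(r_0-r_1)\tilde Z_j$,
$$
\tilde Z_S\tilde Z_T=\tilde Z_{T\setminus S}\sum_{U:\,S\setminus T\subseteq U\subseteq S}v^{|S\setminus U|}(r_0-r_1)^{|U\cap T|}\,\tilde Z_U .
$$
For $|S|=l\ge|T|$, the term $U=\emptyset$ occurs only when $S=T$, and it is then constant. Writing $V=T\setminus S$, the statistic therefore equals a constant plus
$$
\sum_{1\le|U|\le l}\ \sum_{|V|\le l,\ V\cap U=\emptyset}\tilde Z_{U\cup V}\sum_{i:\,U\subseteq\mathcal N_i}x_{iUV}
$$
for some coefficients $x_{iUV}$.

Given $U$ and $T$, at most $2^l$ sets $S$ satisfy $U\subseteq S\subseteq U\cup T$. Hence $\sum_V|x_{iUV}|\le12^l$. A set has at most $4^l$ representations as $U\cup V$. By orthogonality and the Cauchy–Schwarz inequality, the variance is at most
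$$
4^l\sum_U\sum_V\Big(\sum_{i:\,U\subseteq\mathcal N_i}x_{iUV}\Big)^2\le4^l\sum_U\{12^lD(U)\}^2. \qquad\square
$$

The lower bounds use Le Cam's method with priors that agree to a prescribed order, in the spirit of Lepski et al. (1999). Fix a twice differentiable function $\phi$ with $|\phi|\le2$, $0\le\phi'\le1$, bounded $\phi''$, and $\phi(x)=x$ on $[-1,1]$.

Each prior first draws a standard normal vector $\boldsymbol g$ and sets $\boldsymbol a=\boldsymbol A\boldsymbol g\in\mathbb R^N$ for a fixed matrix $\boldsymbol A$. It then draws the units' parameters independently. Under $\Pi_0$ and $\Pi_1$, the density of $Y_i(\boldsymbol z)$ given $\boldsymbol g$ is denoted by $q_{0i}(y\mid a_i)$ and $q_{1i}(y\mid a_i)$, with $\boldsymbol z$ suppressed. All prior draws are independent of the design.

**Lemma 2.** (i) Suppose that $\Pi_0(\mathcal H_0)=1$. Let $\boldsymbol x(\boldsymbol z)$ be any function, and put $\boldsymbol b=\boldsymbol A\boldsymbol x(\boldsymbol Z)$. Under any design, $R(\tau)\ge\Pi_1\{\mathcal H_1(\tau)\}-(\mathcal K/2)^{1/2}$, where
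$$
\mathcal K=\frac12\mathbb E\|\boldsymbol x(\boldsymbol Z)\|^2+\sum_i\mathbb E\int\frac{\{q_{1i}(y\mid a_i)-q_{0i}(y\mid a_i+b_i)\}^2}{q_{0i}(y\mid a_i+b_i)}\,dy .
$$

(ii) Suppose that, given $\boldsymbol g$, units are marked independently with probabilities $\lambda\phi'(a_i)$. Then at least $\lambda N/4$ units are marked, except with probability at most $2N^{-1}\sum_i\mathbb Ea_i^2+4/(\lambda^2N)$.

*Proof.* (i) Condition on the assignment and on any auxiliary randomization in the design. Compare the law of $(\boldsymbol g+\boldsymbol x(\boldsymbol Z),\boldsymbol Y)$ under $\Pi_1$ with that of $(\boldsymbol g,\boldsymbol Y)$ under $\Pi_0$. Apply the chain rule for Kullback–Leibler divergence, and bound each unit's term by its $\chi^2$ divergence. The expected divergence is at most $\mathcal K$, and discarding the first component cannot increase it. By Pinsker's inequality, the laws of the data are within $(\mathcal K/2)^{1/2}$ in total variation. The two prior-averaged errors of any test thus sum to at least $1-(\mathcal K/2)^{1/2}$. Subtracting the mass of $\Pi_1$ outside $\mathcal H_1(\tau)$ gives the claim.

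(ii) We have $0\le1-\phi'(x)\le x^2$. By Markov's inequality, $N^{-1}\sum_i\phi'(a_i)\ge1/2$ except with probability at most $2N^{-1}\sum_i\mathbb Ea_i^2$. On this event, the marked fraction has conditional mean at least $\lambda/2$ and conditional variance at most $1/(4N)$. Apply Chebyshev's inequality. $\square$

Finally, let $\delta=1/(2k+6)$, and let $p_l$ be the density of a sum of $k+3-l$ independent uniform variables on $[-\delta,\delta]$. The density $p=p_0$ is supported on $[-1/2,1/2]$ and has $k+1$ bounded derivatives. For $0\le l<s$,
$$
p_l'(y)=\frac{p_{l+1}(y+\delta)-p_{l+1}(y-\delta)}{2\delta}. \tag{2}
$$

## B Unbiasedness, variance and the upper bound

### B.1 Proof of Proposition 1

For $S\subseteq\mathcal N_i$ with $|S|=l$, we have $\partial_SY_i^l=l!\prod_{j\in S}\gamma_{ij}$. By (1), $\mathbb E(Y_i^l\tilde Z_S)=v^l\,l!\prod_{j\in S}\gamma_{ij}$. Summing over $S$ and $i$ proves unbiasedness.

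Under $\mathcal H_0$, no row of $(\gamma_{ij})$ has $k$ nonzero entries, so $m_k=0$. Under $\mathcal H_1(\tau)$, each product of $k$ entries of a row equals its absolute value. Sum successively over $j_k,\ldots,j_1$. Each sum omits at most $k-1$ entries and is therefore at least $t_i$. Jensen's inequality gives $m_k\ge N^{-1}\sum_it_i^k\ge\tau^k$. $\square$

### B.2 Proof of Proposition 2

Assumption 2 gives $G_{ii}\asymp1$, and $D(U)\le Ld$ for nonempty $U$. The $i$th row sum of $\boldsymbol G$ is
$$
d^{-k}\sum_{S\subseteq\mathcal N_i,\,|S|=k}D(S)\lesssim d .
$$
Thus $N\lesssim\sum_{i,j}G_{ij}\lesssim Nd$ and $\|\boldsymbol G\|_{\rm op}\lesssim d$. The bounds on $n_-$ follow. Those on $n_+$ follow from
$$
\operatorname{tr}\boldsymbol G\,/\,\|\boldsymbol G\|_{\rm op}^{1/2}\le\operatorname{tr}\boldsymbol G^{1/2}\le(N\operatorname{tr}\boldsymbol G)^{1/2}.
$$

Next, $\sum_{|U|=k}D(U)^2=d^k\sum_{i,j}G_{ij}=N^2d^k/n_-$. For $1\le l<k$,
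$$
\sum_{|U|=l}D(U)^2\le Ld\sum_i\binom{N_i}l\lesssim Nd^k\lesssim N^2d^k/n_- .
$$
Lemma 1 now gives the variance bound. $\square$

### B.3 Proof of Theorem 1

By Proposition 1, either error requires $|\hat m_k-m_k|\ge\tau^k/2$. Apply Proposition 2 and Chebyshev's inequality. $\square$

## C Proof of Theorem 2

Let $\Delta=n_+\tau^{2k}/d^k$. We may assume $\Delta\le1$. Put
$$
\sigma=\Delta^{1/6},\qquad \eta=4k(s+2)\tau,\qquad\kappa=1/(8\|p^{(k)}\|_\infty),
$$
and take $c$ small enough that $\eta\le\delta$. Let $H=1$ if $k=s+1$, and let $H$ be a fair sign if $k=s+2$. Then $H^k=1$ in both cases, and $\mathbb EH^{k-1}=0$ in the second.

**Step 1. Expansion of the linear-in-means density.** Let $X_i=N_i^{-1}\sum_{j\in\mathcal N_i}\tilde Z_j$. If $\xi\sim p$, the density of $\xi+\eta HX_i$ given $\boldsymbol Z$ is $f_i(y)=\mathbb E_H\,p(y-\eta HX_i)$. By (1) and symmetry,
$$
f_i=\sum_{l=0}^{N_i}f_{il}\,e_{il},
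$$
where $e_{i0}=1$ and $f_{il}=\mathbb E\,\partial_Tf_i$ for any $T\subseteq\mathcal N_i$ of size $l$.

Let $V_{il}$ be independent of everything else and distributed as $X_i$ with $l$ of the treatments replaced by independent uniform variables on $[0,1]$. Writing each difference as the integral of a derivative gives, for $l\le\min(k+1,N_i)$,
$$
f_{il}(y)=\mathbb E\big\{(-\eta H/N_i)^l\,p^{(l)}(y-\eta HV_{il})\big\},\qquad |\partial_Tf_i(y)|\lesssim(\eta/d)^l . \tag{3}
$$
Here $|V_{il}|\le1$, $|\mathbb EV_{il}|\lesssim1/d$ and $\mathbb EV_{il}^2\lesssim1/d$.

Define
$$
f_i^{\le s}=\sum_{l\le s}f_{il}e_{il},\qquad b_i=\kappa^{-1}(-\eta/N_i)^ke_{ik},\qquad \varrho_i=f_i-f_i^{\le s}-\kappa b_ip^{(k)} .
$$
We claim that, uniformly in $y$,
$$
\mathbb E\varrho_i(y)^2\lesssim\eta^{2k}/d^{k+1}. \tag{4}
$$
By orthogonality, the orders can be treated separately.

*Order $k-1$.* This is present only if $k=s+2$. A second-order Taylor expansion in (3), together with $\mathbb EH^{k-1}=0$, gives
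$$
|f_{i,k-1}|\lesssim(\eta/d)^{k-1}\big(\eta|\mathbb EV_{i,k-1}|+\eta^2\mathbb EV_{i,k-1}^2\big)\lesssim(\eta/d)^k .
$$
The contribution is at most $Cd^{k-1}(\eta/d)^{2k}$.

*Order $k$.* By (3), $|f_{ik}-(-\eta/N_i)^kp^{(k)}|\lesssim(\eta/d)^kd^{-1/2}$. The contribution is at most $Cd^{k}(\eta/d)^{2k}d^{-1}$.

*Orders above $k$.* Every set of size above $k$ contains a set $T$ of size $k+1$. By (1) and (3), the contribution is at most
$$
v^{k+1}\sum_{T\subseteq\mathcal N_i,\,|T|=k+1}\mathbb E(\partial_Tf_i)^2\lesssim d^{k+1}(\eta/d)^{2k+2}.
$$
These three bounds prove (4).

**Step 2. Construction of the priors.** Let $\boldsymbol\Lambda=\operatorname{diag}\{(d/N_i)^k\}$ and
$$
\boldsymbol A=\sigma\,(N/\operatorname{tr}\boldsymbol G^{1/2})^{1/2}\,\boldsymbol\Lambda\boldsymbol G^{1/4},\qquad w_i=\phi'(a_i).
$$
Then $N^{-1}\sum_i\mathbb Ea_i^2\le L^{2k}\sigma^2$. Each unit draws a type uniformly from $\{0,\ldots,s+1\}$ and uses its own copies of the variables below.

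*Type $0$.* Draw $\xi\sim p$. With probability $1-w_i$, set $Y_i=\xi$. Otherwise mark the unit, and set $Y_i=\xi+\eta HX_i$ under $\Pi_1$ and $Y_i=\xi+\eta HV_{i0}$ under $\Pi_0$. The densities are $p+w_i(f_i-p)$ and $p+w_i(f_{i0}-p)$, respectively.

*Type $l\in\{1,\ldots,s\}$.* Draw $\xi\sim p_l$ and set
$$
Y_i=\xi+\eta HV_{il}+\delta(\zeta_1+\cdots+\zeta_l).
$$
Under $\Pi_1$, the $\zeta_m$ are independent fair signs that do not depend on the treatments. Call the resulting density $\bar q_{il}$.

Under $\Pi_0$, sample $J_1,\ldots,J_l$ from $\mathcal N_i$ without replacement. Given $H$, draw signs $\epsilon_1,\ldots,\epsilon_l$ with probabilities
$$
2^{-l}(1+\beta\epsilon_1\cdots\epsilon_l),\qquad \beta=w_i\binom{N_i}l\Big(\frac{\eta H}{\delta N_i}\Big)^l\in[-1,1].
$$
Independently for each $m$, let $\zeta_m$ be $\epsilon_m(2Z_{J_m}-1)$, $\epsilon_m$ or $-\epsilon_m$, with probabilities $1/2$, $r_0/2$ and $r_1/2$.

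To compute the density, let $\mathbb E^\circ$ denote expectation when the $\epsilon_m$ are independent fair signs. Under $\mathbb E^\circ$, the $\zeta_m$ are independent fair signs for every assignment. Moreover, for any function $\varphi$,
$$
\mathbb E^\circ\{\epsilon_m\varphi(\zeta_m)\mid\boldsymbol Z,J_m\}=\tilde Z_{J_m}\{\varphi(1)-\varphi(-1)\}/2 . \tag{5}
$$
Applying (5) and (2) once for each $m$, and averaging over the $J_m$, gives
$$
\mathbb E^\circ\Big\{\epsilon_1\cdots\epsilon_l\;p_l\Big(y-\delta\sum_m\zeta_m\Big)\,\Big|\,\boldsymbol Z\Big\}=(-\delta)^l\,p^{(l)}(y)\,e_{il}\Big/\binom{N_i}l .
$$
By (3), the density under $\Pi_0$ is therefore exactly $\bar q_{il}+w_if_{il}e_{il}$.

*Type $s+1$.* Under both priors, $Y_i$ is a constant drawn from the density $1/2+\kappa\phi(a_i)p^{(k)}$ on $[-1,1]$. This function integrates to one and is at least $1/4$.

Every draw is an affine function of the treatments with $\theta_i=0$ and values in $[-1,1]$. Under $\Pi_0$, a unit has at most $s$ nonzero spillovers, each of size $2\delta\le1/s$. Hence $\Pi_0(\mathcal H_0)=1$.

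Under $\Pi_1$, the model is linear-in-means, with $h_i=\eta H$ for marked units and $h_i=0$ otherwise. It satisfies Assumption 1 and the sign restriction. A marked unit has $t_i=\eta\{1-(k-1)/N_i\}\ge\eta/k$. Lemma 2(ii) with $\lambda=1/(s+2)$ gives
$$
\Pi_1\{\mathcal H_1(\tau)\}\ge1-C\sigma^2-C/N. \tag{6}
$$

**Step 3. Comparison of the unit densities.** With $\bar q_i=1/2+p+\sum_l\bar q_{il}$, Step 2 gives, on $[-1,1]$,
$$
\begin{aligned}
(s+2)\,q_{1i}(\cdot\mid a)&=\bar q_i+\kappa\phi(a)p^{(k)}+\phi'(a)(f_i-p),\\
(s+2)\,q_{0i}(\cdot\mid a)&=\bar q_i+\kappa\phi(a)p^{(k)}+\phi'(a)(f_i^{\le s}-p).
\end{aligned}
$$
Both right-hand sides are at least $1/4$, because of type $s+1$. With $a_i'=a_i+b_i$,
$$
\begin{aligned}
(s+2)\{q_{1i}(\cdot\mid a_i)-q_{0i}(\cdot\mid a_i')\}
={}&\phi'(a_i')\varrho_i+\kappa\{\phi(a_i)-\phi(a_i')+b_i\phi'(a_i')\}p^{(k)}\\
&+\{\phi'(a_i)-\phi'(a_i')\}(f_i-p).
\end{aligned}
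$$
In absolute value this is at most $|\varrho_i|+Cb_i^2+C|b_iX_i|$.

In the expansion of $\mathbb Ee_{il}^4$, a nonzero term uses each index at least twice, so $\mathbb Ee_{il}^4\lesssim d^{2l}$. Hence $\mathbb Eb_i^4\lesssim\eta^{4k}/d^{2k}$ and, by the Cauchy–Schwarz inequality, $\mathbb E(b_i^2X_i^2)\lesssim\eta^{2k}/d^{k+1}$. Together with (4), this bounds the sum over $i$ in $\mathcal K$ by $CN\eta^{2k}/d^{k+1}$. Since $N/d\lesssim n_+$, that sum is at most $C\Delta$.

**Step 4. Cost of the shift.** The vector $\boldsymbol e=(e_{1k},\ldots,e_{Nk})^\top$ has mean zero and covariance $(vd)^k\boldsymbol G$, so it lies in the range of $\boldsymbol G$. Thus $\boldsymbol b=\kappa^{-1}(-\eta/d)^k\boldsymbol\Lambda\boldsymbol e$ equals $\boldsymbol A\boldsymbol x$ for
$$
\boldsymbol x=(\kappa\sigma)^{-1}(-\eta/d)^k(\operatorname{tr}\boldsymbol G^{1/2}/N)^{1/2}(\boldsymbol G^{1/4})^{\dagger}\boldsymbol e,
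$$
where $\dagger$ denotes the pseudoinverse. Since $\mathbb E\|(\boldsymbol G^{1/4})^\dagger\boldsymbol e\|^2=(vd)^k\operatorname{tr}\boldsymbol G^{1/2}$, we obtain $\mathbb E\|\boldsymbol x\|^2\lesssim\Delta/\sigma^2$.

Therefore $\mathcal K\lesssim\Delta^{2/3}$. Lemma 2(i) and (6) give $R(\tau)\ge1-C\Delta^{1/3}-C/N$. This proves the bound, including under restriction (i).

**Step 5. Nonnegative spillovers under the null.** For restriction (ii), we have $H=1$ and change only the types $1,\ldots,s$. Under both priors, sample the $J_m$ as above. Set $\zeta_m=2Z_{J_m}-1$ if $\epsilon_m=1$. If $\epsilon_m=-1$, let $\zeta_m$ be an independent sign with mean $2r_1-1$. Draw the $\epsilon_m$ with the same $\beta$ as before under $\Pi_0$, and with $\beta=0$ under $\Pi_1$.

All spillovers are now nonnegative, and (5) still holds. The density $\bar q_{il}$ now depends on $\boldsymbol z$, but it is common to the two priors and free of $a_i$. It therefore cancels in Step 3, and the rest of the proof is unchanged. $\square$

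## D Proofs for general designs

### D.1 Proof of Theorem 3

Let $I_i$ indicate that $i$ is an ego, and condition on the egos and colors. Each $Y_i$ is then affine in the independent coins, with absolute coefficient sum at most $3$. Egos are never attached, so $\theta_i$ does not multiply any $B_{il}$. As in Proposition 1, the conditional mean of $\hat m^{\rm ego}$ is
$$
\mu=\frac{k!}{N\pi}\sum_iI_i\sum_{j_1,\ldots,j_k\in\mathcal N_i}\ \prod_{l=1}^k\gamma_{ij_l}\,\mathbf 1\{i\text{ gives }j_l\text{ color }l\}\,\mathbf 1\{j_l\text{ is attached to }i\}.
$$
Apply Lemma 1 with the $k$ coins of ego $i$ in the role of $\mathcal N_i$. These sets are disjoint, so the conditional variance is at most $C(N\pi)^{-2}\sum_iI_i$. Hence
$$
\mathbb E(\hat m^{\rm ego}-\mu)^2\lesssim1/(N\pi). \tag{7}
$$
A nonzero term of $\mu$ requires $k$ distinct hidden neighbors. Thus $\mu=0$ under $\mathcal H_0$, and (7) bounds the type I error.

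Under $\mathcal H_1(\tau)$, every term of $\mu$ is nonnegative. Let $\mu_0\ge\mu$ be the same sum without the attachment indicators. It is a sum of independent terms over $i$, with
$$
\nu:=\mathbb E\mu_0=k!\,k^{-k}m_k\ge k!\,k^{-k}\tau^k,\qquad\operatorname{Var}(\mu_0)\le (k!)^2/(N\pi).
$$
A given $k$-tuple of neighbors of ego $i$ fails to be attached only if one of at most $kLd$ other units is an ego. Hence $\mathbb E(\mu_0-\mu)\le kLd\pi\nu$. Chebyshev's and Markov's inequalities give
$$
\mathbb P(\mu<\nu/2)\le\frac{16(k!)^2}{N\pi\nu^2}+4kLd\pi .
$$
Together with (7), this bounds the type II error.

Taking $\pi$ to be a small multiple of $1/d$ gives the bound on $\tau^{**}$. Taking $\pi=(Nd)^{-1/2}$ gives consistency when $d=o(N)$. $\square$

### D.2 Proof of Theorem 4

Here $k=s+1$. The parameters $\eta\le\delta$ and $\sigma\le1$ are chosen in Step 3.

**Step 1. Two identities.** Write $\nabla_\lambda f(y)=f(y-\lambda)-f(y)$. For an assignment $\boldsymbol z$, let $K_i=\sum_{j\in\mathcal N_i}z_j$ and $u_{il}=\binom{K_i}l/\binom{N_i}l$. Then
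$$
u_{ik}=u_{is}\ell_i,\qquad \ell_i=\frac{K_i-s}{N_i-s},\qquad|\ell_i|\le s .
$$
If $J_1,\ldots,J_l$ are sampled from $\mathcal N_i$ without replacement, then for any function $f$,
$$
\sum_{S\subseteq\{1,\ldots,l\}}(-1)^{l-|S|}\,\mathbb E f\Big(y-\lambda\sum_{m\in S}z_{J_m}\Big)=u_{il}\,\nabla_\lambda^lf(y). \tag{8}
$$
Indeed, the alternating sum vanishes unless all sampled neighbors are treated.

Let $U$ be a sum of $k$ independent uniform variables on $[0,1]$, so that $\nabla_\eta^kp(y)=(-\eta)^k\,\mathbb Ep^{(k)}(y-\eta U)$. Define $\chi(y)=-(2\delta)^{-s}\,\mathbb Ep_s'(y+s\delta-\eta U)$. Applying (2) $s$ times gives
$$
\psi:=2^{-s}\nabla_{2\delta}^s\chi=2^{-s}\eta^{-k}\nabla_\eta^kp . \tag{9}
$$
Both $\chi$ and $\psi$ vanish outside $[-1,1]$ and are bounded uniformly in $\eta$. Choose a constant $\kappa>0$ with $\kappa\|\chi\|_\infty\le1/8$.

**Step 2. Construction of the priors.** With $\boldsymbol g=(g_0,\ldots,g_N)$, put
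$$
a_i=\frac{\sigma}{N_i-s}\Big(d^{1/2}\sum_{j\in\mathcal N_i}g_j-sg_0\Big).
$$
Since $N_i-s\ge N_i/k$, we have $\operatorname{Var}(a_i)\lesssim\sigma^2$. Each unit has one of two equally likely types.

*First type.* Set $Y_i=\xi+\eta\sum_{m\in S}Z_{J_m}$, where $\xi\sim p$ and $S\subseteq\{1,\ldots,k\}$ has probability
$$
2^{-k}\{1+(2w_i-1)(-1)^{k-|S|}\}.
$$
Here $w_i=\phi'(a_i)$ under $\Pi_1$ and $w_i=0$ under $\Pi_0$.

*Second type.* Under both priors, set $Y_i=\xi+2\delta\sum_{m\in S}Z_{J_m}$, where $\xi\in[-1,1]$ and $S\subseteq\{1,\ldots,s\}$ have joint density
$$
2^{-s}\{1/2+\kappa\phi(a_i)\chi(\xi)(-1)^{s-|S|}\}.
$$

All spillovers are nonnegative, and Assumption 1 holds. Under $\Pi_0$ the event $|S|=k$ has probability zero, so $\Pi_0(\mathcal H_0)=1$. Under $\Pi_1$, a unit has $k$ hidden neighbors with probability $2^{-k}\phi'(a_i)$, and then $t_i=\eta$. By Lemma 2(ii), (6) holds with $\tau=2^{-k-2}\eta$.

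By (8) and (9), there is a function $\bar q_i$, depending on $\boldsymbol z$ but not on $a$, such that
$$
2q_{0i}(\cdot\mid a)=\bar q_i+\kappa u_{is}\psi\,\phi(a),\qquad
2q_{1i}(\cdot\mid a)=\bar q_i+\kappa u_{is}\psi\,\{\phi(a)+b_i\phi'(a)\},
$$
where $b_i=\eta^k\ell_i/\kappa$. The second type with $S=\emptyset$ shows that $q_{0i}\ge2^{-s-3}$ on $[-1,1]$.

**Step 3. Bounding the divergence.** The shift $\boldsymbol b$ equals $\boldsymbol A\boldsymbol x$ with $x_0=\eta^k/(\kappa\sigma)$ and $x_j=x_0z_jd^{-1/2}$ for $j\ge1$. Put $\Delta=N\eta^{2k}/d$. Since $d\le LN$, we have $\|\boldsymbol x\|^2\lesssim\Delta/\sigma^2$ for every assignment.

For $\eta$ below a constant, $|b_i|\le1/2$. The difference $\phi(a_i)+b_i\phi'(a_i)-\phi(a_i+b_i)$ is then zero unless $|a_i|>1/2$, and it is always $O(\eta^{2k})$. The Gaussian tail bound gives, under every design,
$$
\mathcal K\lesssim\frac{\Delta}{\sigma^2}+N\eta^{4k}e^{-c/\sigma^2}=\frac\Delta{\sigma^2}+\Delta^2\,\frac{d^2}N\,e^{-c/\sigma^2}.
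$$
Take $\sigma^{-2}=C_1\log(e+d^2/N)$ with $C_1$ large. Then choose $\eta$ so that $\Delta=c_1\sigma^2$ with $c_1$ small. This makes $\eta^{2k}\le c_1L$ as small as required and gives $\mathcal K\le0.02$. For $N\ge C$, (6) gives $\Pi_1\{\mathcal H_1(\tau)\}\ge0.9$. Lemma 2(i) yields $R(\tau)\ge0.8$ at
$$
\tau=2^{-k-2}(c_1\sigma^2d/N)^{1/(2k)}.
$$
Since $R$ is nonincreasing in $\tau$, the theorem follows. $\square$

## E Proofs of the corollaries

**Corollary 1.** This follows from Theorems 1 and 2 and the bounds $n_-\gtrsim N/d$ and $n_+\lesssim N$ of Proposition 2. $\square$

**Corollary 2.** The matrix $\boldsymbol G$ has $M$ diagonal blocks equal to
$$
d^{-k}\Big\{\binom{d-1}k\boldsymbol 1\boldsymbol 1^\top+\binom{d-1}{k-1}\boldsymbol I\Big\}.
$$
Each block has one eigenvalue of size $O(d)$ and $d$ eigenvalues of size $O(1/d)$. Thus $\operatorname{tr}\boldsymbol G^{1/2}\lesssim Md^{1/2}$ and $n_+\lesssim M$. Proposition 2 gives $n_-\gtrsim M$, and Corollary 1 gives the rate.

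If $d^k=o(M)$, Theorem 1 gives consistency. Otherwise $M/d^k$ is bounded along a subsequence. On that subsequence, Theorem 2 eventually gives $R(\tau)\ge1/2$ for a small fixed $\tau$. $\square$

**Corollary 3.** Deleting observed edges shrinks both hypotheses, so it cannot increase $R(\tau)$. Keep only the edges within rows or only those within columns, whichever are longer. The result is a partial interference network with groups of size at least $N^{1/2}$ and at most $N^{1/2}$ groups. We may assume $N>k^2$. By the preceding proof, this network has $n_+/d^k\lesssim N^{(1-k)/2}\le N^{-1/2}$. Apply Theorem 2. $\square$

**Corollary 4.** Constants may now depend on $W$. Given $U_i$, the degree $N_i$ is binomial with mean of order $d$. Since $d\gg\log N$, Chernoff's inequality and a union bound show that Assumption 2 holds with probability tending to one. On this event $n_+\lesssim N$. Theorem 2 then gives the lower bound and, as in Corollary 2, the necessity of $d^k=o(N)$.

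For the upper bound we may assume $d^k\le N$, because $\tau^*\le1$. For $i\ne j$, summing over the possible sets of $k$ common neighbors gives
$$
\mathbb EG_{ij}\lesssim d^{-k}N^k(d/N)^{2k}=(d/N)^k.
$$
As $k\ge2$, it follows that $\mathbb E\sum_{i\ne j}G_{ij}\lesssim N^{3-k}\le N$. Under Assumption 2 the diagonal entries sum to $O(N)$. Hence $N/n_-$ is bounded in probability, and Theorem 1 completes the proof. $\square$
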